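# Generic Uniqueness of Multi-Scan Registration to Latent Planes

Claude

*Autonomous unpublished manuscript*

| Points of scan 1 on three planes | Points of scan 2 | Predicted covariance | Global minimizers |
|---|---|---|---|
| 1000, 1000, 1000 | 1000, 1000, 1 | finite | two |
| 4, 4, 4 | 4, 4, 2 | finite | one |

Fig. 1. Two generic registration problems under small noise. In the first, one point has leverage one, and a half-turn of scan 2 followed by a slide fits the data exactly as well. In the second, all leverages are below one, which rules out a second minimizer.

Simultaneous registration and reconstruction aligns two or more scans to a collection of unknown planes, and the inverse Hessian of its objective predicts the uncertainty of the result. This prediction concerns a neighborhood of one solution. We ask whether the same matrix can tell that no other solution exists. We answer this for generic planes and points with fixed point-to-plane associations. First, we give a combinatorial formula for the rank of the Hessian. When the Hessian is invertible, we discard the points of leverage one and ask whether the scans can now be split into two groups that share at most two planes. If they can, a second global minimizer exists and persists under small noise. If they cannot, every exact solution has the true rotations. The whole solution is then unique, provided each plane keeps a point or has three points from one scan. For arbitrary associations, we give a randomized polynomial-time test of generic uniqueness. One consequence is that every minimal problem of this kind has an even number of generic solutions.

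CCS Concepts: • **Computing methodologies** → **Point-based models**; • **Mathematics of computing** → **Matroids and greedoids**.

Additional Key Words and Phrases: multi-scan registration, uncertainty quantification, leverage, global rigidity, minimal problems

## 1 INTRODUCTION

A set of depth scans is useful only if it determines the object being scanned. Simultaneous registration and reconstruction (or SRAR) represents that object by latent planes, and optimizes the planes together with the scan poses [Huang and Anguelov 2010]. It needs no point normals, so it accepts scans that place only one or two points on a plane. Huang et al. [2020] quantify the uncertainty of SRAR by the matrix $C_{\mathrm{SRAR}}=\sigma^2C_{XX}^{-1}$, where $C_{XX}$ is the Gauss–Newton Hessian. Their analysis assumes that $C_{XX}$ is invertible and that the objective vanishes only at the ground truth.

In this paper, we study when these assumptions hold. Figure 1 shows that the first does not imply the second, even with thousands of points. A small predicted covariance can therefore accompany a completely wrong reconstruction. It is natural to ask whether the covariance matrix, although local by construction, gives any warning of this.

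For generic scenes with fixed associations, it does. The warning lies in the leverages of the scan points, that is, the predicted variances of their fitted residuals' model values divided by $\sigma^2$. We show that a scan and a plane joined by a point of leverage below one have the same relative position in every exact solution. These pairs form a bipartite graph, which we call the core. If no two planes separate the scans in the core, then the rotations are determined. Otherwise the number of solutions is even. We prove the latter by moving one group of scans into Minkowski space, where no motion can align it with the other group.

Our results hold for any number $N\ge2$ of scans, with fixed associations and generic planes and points. They are as follows.

- We express the rank of $C_{XX}$ in terms of the number of points that each scan has on each plane (Theorem 1).
- When $C_{XX}$ is invertible and each plane is anchored in the sense of Section 6.1, we show that the solution is unique exactly when no two planes separate the scans in the core. Necessity holds without anchoring (Theorem 2).
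- Without anchoring, we show that uniqueness can hold on one open set of scenes and fail on another. We give a randomized polynomial-time algorithm that decides, for arbitrary associations, whether it holds generically (Theorem 3).
- We deduce that minimal problems never have a generically unique solution. On the other hand, uniqueness holds if every plane has at least four points and every split of the scans shares at least 24 planes. The constant 24 is sharp (Corollaries 1 and 2).

## 2 RELATED WORKS

Our question connects registration with rigidity theory. We review the closest results in each area.

### 2.1 Registration to Planes

The SRAR objective also appears as planar bundle adjustment [Zhou et al. 2020]. Degeneracy of point-to-plane alignment is usually detected from the spectrum of the Hessian [Gelfand et al. 2003; Hatleskog and Alexis 2024]. Such tests find continuous ambiguities. They do not address isolated second solutions.

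The latter have been counted for particular minimal problems. Examples include one scan against known planes [Ramalingam and Taguchi 2013], six pairs of intersecting lines [Stewénius et al. 2005], and short cycles of scans with point correspondences [Miraldo et al. 2019]. In contrast, we allow any number of scans and unknown planes, with any associations between them.

### 2.2 Combinatorial Rigidity

Counting conditions describe the generic rigidity of planar bar frameworks [Laman 1970; Lovász and Yemini 1982] and of bodies joined by bars [Tay 1984]. Lee-St.John and Sidman [2013] treat bodies under CAD constraints, including point–plane incidences. They take the coefficients of different constraints to be independent, which fails when several constraints share a plane. Jackson and Owen [2016] allow shared lines, in two dimensions.

Our rank formula allows shared planes in three dimensions. It combines Rado's theorem [Rado 1942] with two known counts, for polyhedral scenes and for pinned planar bodies [Whiteley 1989].

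### 2.3 Global Rigidity

Generic global rigidity of bar frameworks has a combinatorial description in the plane [Connelly 2005; Hendrickson 1992; Jackson and Jordán 2005] and a randomized test in every dimension [Gortler et al. 2010]. For bodies joined by bars, it is equivalent to redundant rigidity [Connelly et al. 2013]. For SRAR, redundant rigidity turns out to be sufficient but not necessary.

The closest result on registration is due to Singh and Chaudhury [2019]. They characterize unique registration of two-dimensional patches with point correspondences by quasi 3-connectivity. They also show that the analogous condition, quasi 4-connectivity, is insufficient in three dimensions. Our problem is three-dimensional and has no point correspondences. We use their theorem in one step, after reducing part of our problem to the directions of the normals.

Hendrickson [1992] and Gortler et al. [2010] find second solutions by parity arguments that rest on compactness. Scans can slide to infinity along planes, so we use a different argument. The view of Euclidean and Minkowski space as real forms of one complex problem appears in [Gortler and Thurston 2014].

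## 3 OVERVIEW

Section 4 states the problem and shows that, under small noise, global minimizers correspond to exact solutions of the noise-free problem. Section 5 determines when $C_{\mathrm{SRAR}}$ exists. Section 6 derives the uniqueness criterion from the leverages, and Section 7 handles the cases that this criterion leaves open. Appendices A to D contain the proofs.

## 4 EXACT SOLUTIONS AND GLOBAL MINIMIZERS

We fix notation in Section 4.1 and account for noise in Section 4.2.

### 4.1 Formulation

There are $N\ge2$ scans, $K$ planes and $M$ points. Point $p_e\in\mathbb R^3$ belongs to scan $i(e)$ and is associated with plane $k(e)$. The *pattern* $m=(m_{ik})$ records the number of points of scan $i$ on plane $k$. Scan $i$ *sees* plane $k$ if $m_{ik}>0$. We write $E$ for the set of such pairs, and $m(F)=\sum_{(i,k)\in F}m_{ik}$ for $F\subseteq E$.

The unknown $x$ consists of poses $T_i=(R_i,t_i)\in SE(3)$, with $T_1$ the identity, and unoriented planes $\pi_k=\{q:n_k\cdot q=d_k\}$, with $|n_k|=1$. It ranges over a manifold $X$ of dimension
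$$D=6(N-1)+3K.$$
SRAR minimizes
$$f(x;p)=\sum_{e=1}^M\big(n_{k(e)}\cdot(R_{i(e)}p_e+t_{i(e)})-d_{k(e)}\big)^2. \tag{1}$$

An *instance* is a ground truth together with noise-free data, that is, a point of the connected manifold
$$Z=\{(x,p):f(x;p)=0\},\qquad \dim Z=D+2M.$$
An *exact solution* of the instance is any $x'\in X$ with $f(x';p)=0$. A property holds *generically* if it holds outside a semialgebraic set of lower dimension. All properties below are semialgebraic, so this is the same as holding almost everywhere. They are also independent of the coordinate frames of the scans. We may therefore take all true poses to be the identity.

Let $g_e$ be the gradient of the $e$-th residual at the ground truth, and let $G$ be the matrix with rows $g_e^T$. Following Huang et al. [2020], set
$$C_{XX}=G^TG,\qquad C_{\mathrm{SRAR}}=\sigma^2C_{XX}^{-1}.$$

**Definition 1.** *A pattern is* rigid *if $C_{XX}$ is generically invertible. It is* minimal *if it is rigid and $M=D$.*

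### 4.2 The Effect of Noise

One might hope that noise breaks the tie between two exact solutions. It does not.

**Proposition 1.** *Let $(x,p)$ be a generic instance. If the pattern is not rigid, there are infinitely many exact solutions. If it is rigid, there is a finite number $s$ of them, and for all $\tilde p\in\mathbb R^{3M}$ near $p$, the function $f(\cdot\,;\tilde p)$ has exactly $s$ global minimizers. These depend smoothly on $\tilde p$.*

*Suppose that $s=1$, and displace the points along the true normals by independent errors of mean zero, variance $\sigma^2$ and size at most a fixed multiple of $\sigma$. As $\sigma\to0$, the global minimizer has covariance $C_{\mathrm{SRAR}}+O(\sigma^3)$.*

*Proof.* See Appendix A.2. □

From now on, it suffices to count exact solutions.

## 5 EXISTENCE OF THE COVARIANCE MATRIX

We first separate the linearized problem into translational and rotational parts (Section 5.1). We then recombine them into a rank formula (Section 5.2).

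### 5.1 Two Linear Systems

Give scan $i$ angular velocity $c_i$ and linear velocity $v_i$. Give $n_k$ and $d_k$ velocities $\nu_k\perp n_k$ and $\delta_k$. The row of $G$ for a point $p$ of scan $i$ on plane $k$ is the linear form
$$(n_k\times c_i+\nu_k)\cdot p+(n_k\cdot v_i-\delta_k). \tag{2}$$
The vector $n_k\times c_i+\nu_k$ is parallel to $\pi_k$. Hence (2) vanishes for all $p\in\pi_k$ exactly when
$$n_k\cdot v_i=\delta_k, \tag{T}$$
$$n_k\times c_i+\nu_k=0. \tag{R}$$
In this section we let the first scan move as well. This changes no rank, because a common motion of all scans and planes solves every equation.

For $F\subseteq E$, let $r_1(F)$ and $r_2(F)$ be the ranks of (T) and (R) imposed on the pairs in $F$. For a partition $\mathcal A$ of the scans, let $e_F(\mathcal A)$ count the pairs consisting of a block and a plane that $F$ joins.

**Proposition 2.** *For generic normals and $j=1,2$,*
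$$r_j(F)=\min_{\mathcal A}\big(3N-3|\mathcal A|+j\,e_F(\mathcal A)\big). \tag{3}$$
*The two minima are attained at partitions $\mathcal A_1$ and $\mathcal A_2$ such that $\mathcal A_1$ refines $\mathcal A_2$.*

The formulas in (3) are forms of the counts in [Whiteley 1989]. Appendix B.1 gives a short proof that also yields the refinement.

### 5.2 The Rank Formula

Write $\mathcal A\preceq\mathcal B$ if $\mathcal A$ refines $\mathcal B$. For a block $B\in\mathcal B$, let $m_k(B)=\sum_{i\in B}m_{ik}$. Let $a_k(B)$ be the number of blocks of $\mathcal A$ inside $B$ that contain a scan seeing plane $k$.

**Theorem 1.** *For a generic instance of any pattern,*
$$\operatorname{rank}C_{XX}=\min_{\mathcal A\preceq\mathcal B}\Big(6N-3|\mathcal A|-3|\mathcal B|+\sum_{k=1}^K\sum_{B\in\mathcal B}\min\{m_k(B),\,a_k(B)+2\}\Big). \tag{4}$$
*Thus $C_{\mathrm{SRAR}}$ generically exists exactly when this minimum is $D$.*

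*Proof.* See Appendix B.2. □

**Remark 1.** Scans in a block of $\mathcal B$ share their angular velocity, and scans in a block of $\mathcal A$ share their entire motion. For example, two scans with three points on each of two common planes have $M=D=12$. Taking singletons for $\mathcal A$ and one block for $\mathcal B$ gives the value 11. This detects the slide along the line where the planes meet.

## 6 UNIQUENESS FROM LEVERAGES

We define the core in Section 6.1, state the criterion in Section 6.2, and draw consequences in Section 6.3.

### 6.1 The Core

Let the pattern be rigid. The *leverage* of point $e$ [Hoaglin and Welsch 1978] is
$$h_e=\sigma^{-2}g_e^TC_{\mathrm{SRAR}}\,g_e\in[0,1].$$
We have $\det(C_{XX}-g_eg_e^T)=(1-h_e)\det C_{XX}$. So $h_e<1$ exactly when the Hessian stays invertible after the point is deleted. We then call the point *redundant*. Points of the same scan on the same plane are interchangeable, so generically either all of them are redundant or none is.

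**Definition 2.** *The* core *$E^*\subseteq E$ consists of the pairs whose points are generically redundant. It is* quasi 3-connected *if, for every split of the scans into two nonempty groups, at least three planes carry redundant points from both groups.*

**Definition 3.** *A plane is* anchored *if it carries a redundant point, or if its number of points exceeds the number of scans that see it by at least two.*

In particular, a plane with three points from one scan is anchored.

### 6.2 The Uniqueness Criterion

**Theorem 2.** *Consider a generic instance of a rigid pattern.*

*(a) If the core is not quasi 3-connected, then the number of exact solutions is even. In particular, there is a second one.*

*(b) If the core is quasi 3-connected, then every exact solution has the true rotations. If in addition every plane is anchored, then the ground truth is the only exact solution.*

The proof rests on three propositions. The first turns redundancy, a first-order property, into a constraint on solutions at any distance from the ground truth.

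**Proposition 3.** *For a generic instance of a rigid pattern, every exact solution $(T',\pi')$ satisfies $(T_i')^{-1}\pi_k'=T_i^{-1}\pi_k$ for all $(i,k)\in E^*$.*

The second recovers the rotations from this constraint. Since planes are unoriented, it must allow a separate sign for each pair.

**Proposition 4.** *Let $E^*$ be quasi 3-connected and the normals $n_k$ generic. Suppose that rotations $R_i'$, with $R_1'=I$, and unit vectors $n_k'$ satisfy $R_i'n_k=\pm n_k'$ for all $(i,k)\in E^*$. Then $R_i'=I$ for all $i$.*

The third counts *complex solutions*, in which $R_i\in SO(3,\mathbb C)$, $t_i\in\mathbb C^3$, and each moved point lies on its associated complex affine plane.

**Proposition 5.** *If a pattern is rigid and its core is not quasi 3-connected, then a generic instance has a finite, even number of complex solutions.*

Appendices C.1 to C.4 prove these propositions and the theorem.

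**Remark 2.** The criterion does not require the ground truth. By (2), moving a point along its normal leaves its row unchanged. The matrix $G$ computed from noisy points at a nearby minimizer is therefore that of the instance obtained by projecting the points to their fitted planes. For a generic instance and small noise, the same points have leverage one in both.

### 6.3 Consequences

**Corollary 1.** *A generic instance of a minimal pattern has an even number of real solutions and an even number of complex solutions. A generic instance of a rigid pattern with all leverages below one has exactly one exact solution.*

The second condition is not necessary. Adding a new plane with three points from one scan preserves uniqueness and creates three points of leverage one.

The next corollary is in the spirit of the connectivity theorem of Lovász and Yemini [1982]. It applies even if no scan has two points on any plane.

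**Corollary 2.** *Suppose that every plane has at least four points, and that for every split of the scans into two nonempty groups, at least 24 planes are seen by both. Then the pattern is rigid, and a generic instance has exactly one exact solution. With 23 in place of 24, even rigidity can fail.*

*Proof of both corollaries.* See Appendix C.5. □

## 7 A TEST FOR ARBITRARY PATTERNS

Theorem 2 leaves one case open: the rotations are determined, but an unanchored plane might tilt while the scans translate. Section 7.1 shows that this happens, and Section 7.2 detects it.

### 7.1 Dependence on the Geometry

For Euclidean bar frameworks, either all generic realizations of a graph are globally rigid or none is [Gortler et al. 2010]. SRAR has no such dichotomy.

**Proposition 6.** *There is a rigid pattern with four scans, nine planes and a quasi 3-connected core that has one exact solution on a nonempty open set of instances, and three on another.*

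*Proof.* See Appendix D.1. □

### 7.2 Algorithm

The idea is to construct an ambiguous instance and then check whether its ambiguity survives perturbation. For a set $Q$ of plane indices, let $U(Q)$ be the space of translations $t=(t_i)$ with $t_1=0$ such that, for each $k\notin Q$, the number $n_k\cdot t_i$ is the same for all scans $i$ that see $k$.

**Definition 4.** *A $Q$*-witness *consists of:*

- *planes $\pi_1,\dots,\pi_K$ for which $U(Q)$ has its generic dimension;*
- *a vector $t\in U(Q)$;*
- *a plane $\pi_k'$ not parallel to $\pi_k$, for each $k\in Q$;*
- *a point $p_e$ on the line $\pi_{k(e)}\cap(\pi'_{k(e)}-t_{i(e)})$, for each $e$ with $k(e)\in Q$.*

Making these choices in order gives a rational parameterization, so generic witnesses are well defined and easy to sample. Let $J_Q$ be the matrix whose rows, one for each point on a plane of $Q$, are the linear forms
$$n_{k(e)}\cdot v_{i(e)}+\nu_{k(e)}\cdot p_e-\delta_{k(e)} \tag{5}$$
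in the variables $v\in U(Q)$ and $(\nu_k,\delta_k)_{k\in Q}$.

---

**ALGORITHM 1:** Generic uniqueness test for SRAR.

**Input:** A pattern $m$.

**Output:** NEVER, UNIQUE or AMBIGUOUS.

**Step 1:** Draw a random instance. If $C_{XX}$ is singular, return NEVER.

**Step 2:** Compute the leverages. If the core is not quasi 3-connected, return NEVER.

**Step 3:** Set $Q=\{1,\dots,K\}$.

**Step 4:** Draw a random $Q$-witness. Remove from $Q$ every plane that has a row involved in a linear dependence among the rows of $J_Q$. Repeat until nothing is removed.

**Step 5:** Return UNIQUE if $Q$ is empty, and AMBIGUOUS otherwise.

---

**Theorem 3.** *Run Algorithm 1 on any pattern with generic draws. If it returns UNIQUE, a generic instance has exactly one exact solution. If it returns NEVER, a generic instance has more than one. If it returns AMBIGUOUS, there is a nonempty open set of instances with more than one.*

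*With random integer parameters, the algorithm can be run in time polynomial in $N+K+M$ and $\log(1/\varepsilon)$, and gives the generic output with probability at least $1-\varepsilon$.*

*Proof.* See Appendix D.2. □

## 8 CONCLUSIONS AND FUTURE WORK

For generic scenes with fixed associations, we have determined when the covariance matrix of SRAR exists, and we have given a test for uniqueness of the solution that it describes. When all planes are anchored, the test uses only the leverages and a connectivity check.

Several questions remain. Our results need not hold for special scenes, such as rooms with exactly parallel or perpendicular walls. The objective (1) ignores visibility and the extent of each surfel, and this extra information may exclude a second solution. Proposition 1 gives no explicit noise threshold, and we have not measured one experimentally. Finally, when Algorithm 1 returns AMBIGUOUS, it does not decide whether some other open set of instances has unique solutions.

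## REFERENCES

J. Bochnak, M. Coste, and M.-F. Roy. 1998. *Real Algebraic Geometry*. Springer.

R. Connelly. 2005. Generic global rigidity. *Discrete Comput. Geom.* 33.

R. Connelly, T. Jordán, and W. Whiteley. 2013. Generic global rigidity of body–bar frameworks. *J. Combin. Theory Ser. B* 103.

N. Gelfand, L. Ikemoto, S. Rusinkiewicz, and M. Levoy. 2003. Geometrically stable sampling for the ICP algorithm. In *3DIM*.

S. J. Gortler, A. D. Healy, and D. P. Thurston. 2010. Characterizing generic global rigidity. *Amer. J. Math.* 132.

S. J. Gortler and D. P. Thurston. 2014. Generic global rigidity in complex and pseudo-Euclidean spaces. In *Rigidity and Symmetry*. Springer.

V. Guillemin and A. Pollack. 1974. *Differential Topology*. Prentice-Hall.

J. Hatleskog and K. Alexis. 2024. Probabilistic degeneracy detection for point-to-plane error minimization. arXiv:2410.10784.

B. Hendrickson. 1992. Conditions for unique graph realizations. *SIAM J. Comput.* 21.

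D. C. Hoaglin and R. E. Welsch. 1978. The hat matrix in regression and ANOVA. *Amer. Statist.* 32.

Q.-X. Huang and D. Anguelov. 2010. High quality pose estimation by aligning multiple scans to a latent map. In *ICRA*.

X. Huang, Z. Liang, and Q. Huang. 2020. Uncertainty quantification for multi-scan registration. *ACM Trans. Graph.* 39, 4, Article 130.

B. Jackson and T. Jordán. 2005. Connected rigidity matroids and unique realizations of graphs. *J. Combin. Theory Ser. B* 94.

B. Jackson, T. Jordán, and Z. Szabadka. 2006. Globally linked pairs of vertices in equivalent realizations of graphs. *Discrete Comput. Geom.* 35.

B. Jackson and J. C. Owen. 2016. A characterisation of the generic rigidity of 2-dimensional point-line frameworks. *J. Combin. Theory Ser. B* 119.

G. Laman. 1970. On graphs and rigidity of plane skeletal structures. *J. Engrg. Math.* 4.

A. Lee-St.John and J. Sidman. 2013. Combinatorics and the rigidity of CAD systems. *Computer-Aided Design* 45.

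L. Lovász and Y. Yemini. 1982. On generic rigidity in the plane. *SIAM J. Algebraic Discrete Methods* 3.

P. Miraldo, S. Saha, and S. Ramalingam. 2019. Minimal solvers for mini-loop closures in 3D multi-scan alignment. In *CVPR*.

R. Rado. 1942. A theorem on independence relations. *Quart. J. Math.* 13.

S. Ramalingam and Y. Taguchi. 2013. A theory of minimal 3D point to 3D plane registration and its generalization. *Int. J. Comput. Vis.* 102.

J. T. Schwartz. 1980. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM* 27.

A. V. Singh and K. N. Chaudhury. 2019. On uniquely registrable networks. arXiv:1906.09714.

H. Stewénius, D. Nistér, M. Oskarsson, and K. Åström. 2005. Solutions to minimal generalized relative pose problems. In *OMNIVIS*.

T.-S. Tay. 1984. Rigidity of multi-graphs I: Linking rigid bodies in $n$-space. *J. Combin. Theory Ser. B* 36.

W. Whiteley. 1983. Cones, infinity and 1-story buildings. *Structural Topology* 8.

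W. Whiteley. 1989. A matroid on hypergraphs, with applications in scene analysis and geometry. *Discrete Comput. Geom.* 4.

L. Zhou, D. Koppel, H. Ju, F. Steinbruecker, and M. Kaess. 2020. An efficient planar bundle adjustment algorithm. arXiv:2006.00187.

## A PROOFS OF THE RESULTS IN SECTION 4

We record two genericity lemmas in Section A.1 and prove Proposition 1 in Section A.2. Throughout, equal planes count as parallel.

### A.1 Two Lemmas

We use the following facts from [Bochnak et al. 1998]. A semialgebraic set has a finite stratification by manifolds on which a given smooth semialgebraic map has constant rank. If $S$ is nonempty and semialgebraic, then $\dim(\overline S\setminus S)<\dim S$.

**Lemma 1.** *Let $\Phi$ be an analytic semialgebraic map of maximal rank $r$ on a connected analytic semialgebraic manifold $Y$.*

*(i) If $B$ is semialgebraic and $\dim B<r$, then $\Phi(y)\notin B$ for generic $y$.*

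*(ii) The entire fiber through a generic $y$ is a manifold of dimension $\dim Y-r$.*

*Proof.* The rank is $r$ on a dense open set, so every nonempty open set has an image of dimension $r$. Thus $\Phi^{-1}(B)$ has empty interior, which gives (i). By stratification, the set where the rank is below $r$ has an image of dimension below $r$. A generic fiber avoids this set by (i), and the constant rank theorem gives (ii). □

**Lemma 2.** *Fix the true planes, a submanifold $Y\subseteq X$, and a set $L$ of point indices. Suppose that for all $(T',\pi')\in Y$ and $e\in L$, the plane $(T'_{i(e)})^{-1}\pi'_{k(e)}$ is not parallel to $\pi_{k(e)}$. Then, for almost all positions $p_e\in\pi_{k(e)}$, the residuals indexed by $L$ have independent differentials on $Y$ wherever they all vanish.*

*Proof.* Pass to the finite cover of $Y$ on which the planes are oriented. The $e$-th residual has nonzero derivative with respect to $p_e\in\pi_{k(e)}$ and depends on no other point. The residuals therefore define a submersion on $Y\times\prod_{e\in L}\pi_{k(e)}$. By parametric transversality [Guillemin and Pollack 1974], zero is a regular value on $Y$ for almost all positions. □

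### A.2 Proof of Proposition 1

Let $\Psi:Z\to\mathbb R^{3M}$ be the projection $(x,p)\mapsto p$. Its fibers are the sets of exact solutions, and the kernel of its differential is $\ker G$. For a pattern that is not rigid, Lemma 1(ii) shows that generic fibers have positive dimension.

Now let the pattern be rigid. The set $S=\overline{\Psi(Z)}$ has dimension $d=\dim Z$. Let $B$ be the closure of the union of three sets:

- the points near which $S$ is not a smooth $d$-manifold;
- the images of points where $\Psi$ has rank below $d$;
- the limits of $\Psi(z_j)$ along sequences $z_j$ that leave every compact subset of $Z$.

The first two sets have dimension below $d$ by stratification. For the third, embed $Z$ as a bounded semialgebraic set and let $\Lambda$ be the graph of $\Psi$. These limits lie in the projection of $\overline\Lambda\setminus\Lambda$, which has dimension below $d$. Hence $p\notin B$ generically, by Lemma 1(i).

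Over $S\setminus B$, the map $\Psi$ is a proper local diffeomorphism. Near $p$, it is therefore a covering with finitely many sheets, say $s$. Next observe that
$$f(x';\tilde p)=\min\{|\tilde p-q|^2:(x',q)\in Z\},$$
and that the minimizing $q$ is unique. For $\tilde p$ near $p$, the set $S$ has a unique nearest point, which depends smoothly on $\tilde p$. Its $s$ preimages give exactly the global minimizers.

If $s=1$ and $y$ is the vector of errors, differentiating the stationarity equation shows that the minimizer is $-C_{XX}^{-1}G^Ty+O(|y|^2)$ in local coordinates. The covariance formula follows. □

## B PROOFS OF THE RESULTS IN SECTION 5

### B.1 Proof of Proposition 2

System $j$ has $3N+jK$ unknowns. Its solutions that are constant on the blocks of $\mathcal A$ are described by $j\,e_F(\mathcal A)$ equations in $3|\mathcal A|+jK$ unknowns. This proves the upper bound in (3).

Let $\mathcal A_1$ group together the scans whose vectors $v_i$ agree in every solution of (T). Define $\mathcal A_2$ in the same way from the vectors $c_i$ and (R). If $(c,\nu)$ solves (R) and $a\in\mathbb R^3$, then $v_i=a\times c_i$ and $\delta_k=a\cdot\nu_k$ solve (T). Hence $\mathcal A_1\preceq\mathcal A_2$.

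To prove equality at $\mathcal A_j$, merge each of its blocks into one scan and delete repeated pairs. The solution space is unchanged, and some solution now takes pairwise distinct values on the scans. Fix such a solution. We must show that the merged equations are independent.

Since the normals are generic, the merged system has locally constant rank. Our solution therefore extends smoothly when the normals move with arbitrary velocities $\dot n_k\perp n_k$.

*System (T).* A dependence consists of numbers $\omega_{ik}$, supported on the merged pairs, with
$$\sum_k\omega_{ik}n_k=0,\qquad\sum_i\omega_{ik}=0.$$
Differentiate (T) along the extended solution and sum against $\omega$. This gives $\sum_{i,k}\omega_{ik}\,\dot n_k\cdot v_i=0$, so each vector $\sum_i\omega_{ik}v_i$ is parallel to $n_k$. Its component along $n_k$ is $\delta_k\sum_i\omega_{ik}=0$. Thus $\sum_i(a\cdot v_i)\omega_{ik}=0$ for every $a$ and $k$.

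*System (R).* A dependence consists of vectors $\omega_{ik}\perp n_k$ with
$$\sum_k\omega_{ik}\times n_k=0,\qquad\sum_i\omega_{ik}=0.$$
The same differentiation gives $\sum_{i,k}\omega_{ik}\cdot(\dot n_k\times c_i)=0$. By (R), we can write $c_i=\gamma_k+\lambda_{ik}n_k$ on each pair, with $\gamma_k$ independent of $i$. It follows that $\sum_i\lambda_{ik}\omega_{ik}$ is orthogonal to every $\dot n_k\times n_k$. It is also orthogonal to $n_k$, so it vanishes. Thus $\sum_i(a\cdot c_i)\omega_{ik}=0$ for every $a$ and $k$.

In either case, choose $a$ so that the numbers $z_i=a\cdot v_i$, or $z_i=a\cdot c_i$, are distinct. We have shown that $(z_i\omega_{ik})$ is a dependence whenever $(\omega_{ik})$ is. Iterating gives $\sum_i z_i^q\omega_{ik}=0$ for all $q\ge0$ and all $k$. The Vandermonde matrix is invertible, so $\omega=0$. □

### B.2 Proof of Theorem 1

Let $W_e$ be the span of the forms (2) as $p_e$ ranges over its plane. Three non-collinear positions give a spanning set. Rado's theorem, in its rank form, says that the largest rank obtainable by choosing one vector from each spanning set is
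$$\min_{L\subseteq\{1,\dots,M\}}\Big(\dim\sum_{e\in L}W_e+M-|L|\Big).$$
This is also an upper bound for arbitrary positions, so it is the generic rank of $G$.

We may take $L$ to contain all or none of the points of each pair. Systems (T) and (R) have disjoint variables, so
$$\operatorname{rank}G=\min_{F\subseteq E}\big(r_1(F)+r_2(F)+m(E\setminus F)\big).$$
By Proposition 2, this is the minimum over $F$ and $\mathcal A\preceq\mathcal B$ of
$$6N-3|\mathcal A|-3|\mathcal B|+e_F(\mathcal A)+2e_F(\mathcal B)+m(E\setminus F).$$
Fix the partitions. The last three terms split into independent contributions from each plane $k$ and block $B\in\mathcal B$. If $F$ does not join $B$ to $k$, the contribution is $m_k(B)$. Otherwise it is at least $a_k(B)+2$, with equality when $F$ contains all pairs of $E$ between $B$ and $k$. This gives (4). □

## C PROOFS OF THE RESULTS IN SECTION 6

### C.1 Proof of Proposition 3

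For $F\subseteq E$, define
$$\Phi_F(T,\pi)=(T_i^{-1}\pi_k)_{(i,k)\in F}.$$
The kernel of its differential is described by (T) and (R) on $F$. Its maximal rank is therefore $r=r_1(F)+r_2(F)$. By Lemma 1, its fiber through a generic ground truth is a manifold of dimension $D-r$.

Let $Y_F$ be the open subset of this fiber on which $(T_i')^{-1}\pi_k'$ is not parallel to $\pi_k$ for any $(i,k)\in E\setminus F$. For a generic instance, the conclusion of Lemma 2 holds on each of the finitely many $Y_F$, with $L$ the set of points outside $F$.

Take an exact solution, and let $F$ be the set of pairs in $E$ with $(T_i')^{-1}\pi_k'=\pi_k$. For any other pair of $E$, these two planes are distinct and share a data point, so they are not parallel. The solution thus lies in $Y_F$, and Lemma 2 gives
$$m(E\setminus F)\le D-r.$$
The rows of $G$ belonging to $F$ have rank at most $r$. Deleting any point outside $F$ therefore leaves rank at most $r+m(E\setminus F)-1<D$. No such point is redundant, so $E^*\subseteq F$. □

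### C.2 Proof of Proposition 4

In this subsection, a graph is *rigid* if it is generically rigid as a bar framework in the plane. It is *redundantly rigid* if it stays rigid after any edge is deleted. A *1-extension* deletes an edge $ab$ and adds a vertex adjacent to $a$, $b$ and a third vertex. We use three known results.

1. A 3-connected graph that is a union of cliques, each with at least three vertices, is redundantly rigid [Singh and Chaudhury 2019, Theorems 2.7, 3.1 and 3.2].
2. A graph is 3-connected and redundantly rigid exactly when it arises from $K_4$ by edge additions and 1-extensions [Jackson and Jordán 2005].
3. A rigid graph is generically infinitesimally rigid on the sphere, by coning [Whiteley 1983]. That is, on $q$ vertices, the inner products along its edges define a map of maximal rank $2q-3$ on $(S^2)^q$.

We also use an elementary observation.

(∗) *An orthogonal matrix with three independent, pairwise non-perpendicular real eigenvectors is $\pm I$.*

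Indeed, its eigenspaces for $1$ and $-1$ are perpendicular.

Call two families of unit vectors $(n_k)$ and $(n_k')$ *equivalent on a graph $H$* if $|n_k\cdot n_l|=|n_k'\cdot n_l'|$ for every edge $kl$. The next lemma adapts the degree-three argument of Jackson et al. [2006] to unoriented directions.

**Lemma 3.** *Let $u$ be a vertex of $H$ with distinct neighbors $a,b,c$, and let $H-u$ be rigid. If $n$ is generic and $n'$ is equivalent to it on $H$, then some orthogonal matrix $O$ satisfies $n_k'=\pm On_k$ for $k=u,a,b,c$.*

*Proof.* Let $H-u$ have $q\ge3$ vertices. Let $\Theta$ map $(S^2)^q$ to the squared inner products along its edges. Its maximal rank is $2q-3$, so by Lemma 1 a generic fiber is a compact 3-manifold.

Configurations with two parallel vectors form a set of dimension $2q-2$. Its $SO(3)$-orbits have dimension three, except when all vectors are parallel, and those exceptions have a single image under $\Theta$. The image of this set therefore has dimension at most $2q-5$, and a generic fiber avoids the set. Thus $SO(3)$ acts freely on the fiber, with open orbits. By compactness, there are finitely many orbits.

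Let $\Gamma$ be the Gram matrix of $n_a,n_b,n_c$. Change the signs of $n_a',n_b',n_c'$ so that
$$w:=(n_u\cdot n_a,\ n_u\cdot n_b,\ n_u\cdot n_c)^T=(n_u'\cdot n_a',\ n_u'\cdot n_b',\ n_u'\cdot n_c')^T,$$
and let $\Gamma'$ be their Gram matrix. Sign changes preserve the fiber. Hence $\Gamma'$ belongs to a finite set of matrices of rank at least two, and this set does not depend on $n_u$.

Four vectors in $\mathbb R^3$ have zero Gram determinant, so $w^T\operatorname{adj}(\Gamma')w=\det\Gamma'$ and $w^T\Gamma^{-1}w=1$. It follows that
$$w^T\big(\operatorname{adj}(\Gamma')-\det(\Gamma')\,\Gamma^{-1}\big)w=0.$$
As $n_u$ varies, $w$ takes every direction. A generic $n_u$ therefore avoids the zeros of any fixed finite family of nonzero quadratic forms in $w$. We conclude that $\operatorname{adj}(\Gamma')=\det(\Gamma')\Gamma^{-1}$. The left side is nonzero, so $\Gamma'=\Gamma$.

Some orthogonal matrix thus sends $n_a,n_b,n_c$ to $n_a',n_b',n_c'$. It sends $n_u$ to $n_u'$, because their inner products with these bases agree. □

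Now let $H$ be the graph on the planes that occur in $E^*$, with two planes adjacent when $E^*$ joins them to a common scan. Each scan is joined to at least three planes, and these form a clique. If deleting at most two vertices disconnected $H$, each clique would survive inside one component. The scans would then split into two nonempty groups sharing only the deleted planes. Hence $H$ is a triangle or is 3-connected.

The hypothesis makes $n$ and $n'$ equivalent on $H$. We claim that one orthogonal matrix $O$ satisfies $n_k'=\pm On_k$ on all of $H$.

If $H$ is a triangle, the first scan is joined to all three planes, and $O=I$ works. Otherwise, results 1 and 2 apply. We prove the claim for all equivalent families by induction along the construction in result 2. Lemma 3 handles $K_4$, and adding an edge preserves the claim.

Suppose that $H$ is a 1-extension of $H_0$, with new vertex $u$, deleted edge $ab$ and third neighbor $c$. Then $H-u=H_0-ab$ is rigid. Lemma 3 provides a matrix $O$ for $u,a,b,c$, and in particular $|n_a'\cdot n_b'|=|n_a\cdot n_b|$. The families are thus equivalent on $H_0$, and induction provides a matrix $O_0$ for $H_0$. Applying (∗) to $O_0^{-1}O$ gives $O_0=\pm O$. This proves the claim.

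Finally, (∗) applied to $O^{-1}R_i'$ gives $R_i'=\pm O$ for every scan. Only one of these two matrices has determinant one. Therefore $R_i'=R_1'=I$. □

### C.3 Proof of Proposition 5

*Step 1: the variety of data.* Define $Z_{\mathbb C}$ like $Z$, with complex motions, planes and points. It is irreducible, because $SO(3,\mathbb C)$ and the space of planes are irreducible, and each point ranges over an affine plane. The real instances are Zariski dense in it. Let $V$ be the Zariski closure of its projection to $\mathbb C^{3M}$.

Rigidity gives $\dim V=\dim Z_{\mathbb C}=D+2M$. A dominant map between irreducible complex varieties of equal dimension has fibers of one finite cardinality $\kappa$ over a nonempty Zariski-open set $V^\circ$. Moving each scan, including the first, by its own complex motion preserves $V$ and the number of solutions. We may therefore take $V^\circ$ to be invariant under these motions. Generic real instances have their data in $V^\circ$, so it suffices to show that $\kappa$ is even.

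*Step 2: points of leverage one are unconstrained.* Suppose there are $\ell$ such points. None of their rows occurs in a dependence, so deleting all of them leaves rank $D-\ell$. The remaining pattern has an irreducible data variety $V'$ of dimension $(D-\ell)+2(M-\ell)$. The irreducible variety $V'\times\mathbb C^{3\ell}$ contains $V$ and has dimension $D+2M$. Hence
$$V=V'\times\mathbb C^{3\ell}. \tag{6}$$

*Step 3: a family of data.* Split the scans into nonempty groups $A\ni1$ and $B$, such that at most two planes carry redundant points from both. Call these planes *shared*. In coordinates $(\xi,\eta,\zeta)$, consider the following data, with separate parameters for each plane and each point.

- A shared plane has equation $\eta=\alpha\xi$, and its redundant points are $(u,\alpha u,w)$.
- Any other plane has equation $\zeta=\alpha\xi+\beta\eta+\gamma$, and its redundant points are $(u,v,\alpha u+\beta v+\gamma)$.
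- A point of leverage one is an arbitrary $(u,v,w)$.

By (6), this is a polynomial map from a complex affine space into $V$. Its image meets $V^\circ$. Indeed, a generic real instance takes this form after a common motion that makes the shared planes contain the $\zeta$-axis. Thus a nonempty Zariski-open set of parameters maps into $V^\circ$.

*Step 4: changing the signature of group $B$.* Take the parameters $u,v$ of the points of $B$ to be purely imaginary. Do the same for the parameters $\alpha,\beta$ of each unshared plane that carries a redundant point of $B$. Take all other parameters to be real.

A product of real and imaginary axes is Zariski dense, so some such choice gives data $p\in V^\circ$. The points of $A$ are real. The points of $B$ have imaginary first and second coordinates and a real third coordinate. They therefore satisfy
$$\overline{p_e}=Jp_e,\qquad J=\operatorname{diag}(-1,-1,1)\in SO(3).$$

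*Step 5: pairing the solutions.* Given a complex solution for this $p$, conjugate all planes and translations, and replace the rotations by
$$R_i\mapsto\overline{R_i}\quad(i\in A),\qquad R_i\mapsto\overline{R_i}J\quad(i\in B).$$
Conjugating the incidence equations shows that the result is again a solution. Since $J^2=I$, this operation is an involution.

A fixed point would satisfy $R_i=\overline{R_i}J$ for $i\in B$. The first column $r$ of $R_i$ would then be purely imaginary, so $r^Tr\le0$. This contradicts $R_i^TR_i=I$. The involution therefore has no fixed point, and $\kappa$ is even. □

### C.4 Proof of Theorem 2

For real data, conjugation pairs up the non-real solutions. Part (a) thus follows from Proposition 5.

For (b), take an exact solution $(T',\pi')$. Proposition 3 gives $R_i'n_k=\pm n_k'$ on the core, and Proposition 4 gives $R_i'=I$ for all $i$.

We next show that $\pi_k'$ is parallel to $\pi_k$ for every anchored plane. If the plane carries a redundant point of scan $i$, then $\pi_k'=\pi_k+t_i'$ by Proposition 3. Otherwise it has three points from one scan, or two points from each of two scans. Differences of points within a scan then give two generically independent vectors parallel to both planes.

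Finally, suppose that $\pi_k'$ is parallel to $\pi_k$ for all $k$, and orient them alike. Then $n_k\cdot t_i'=d_k'-d_k$ for all $(i,k)\in E$. By (2), the vector with $c_i=0$, $v_i=t_i'$, $\nu_k=0$ and $\delta_k=d_k'-d_k$ lies in $\ker G=0$. The solution is the ground truth. □

### C.5 Proofs of Corollaries 1 and 2

*Corollary 1.* A minimal pattern has no redundant point, so Proposition 5 and Theorem 2(a) apply. If instead all points are redundant, then $E^*=E$ and every plane is anchored. Were there a split sharing at most two planes, the group without the first scan could slide in a direction parallel to them, carrying its other planes along. This contradicts rigidity, so Theorem 2(b) applies. □

*Corollary 2.* We show that the rank is $D$ after deleting any one point, and then apply Corollary 1. If $|\mathcal A|=1$, the expression in (4) equals $D$, because every plane still has three points.

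Let $|\mathcal A|\ge2$, and first consider the pattern before deletion. Suppose that plane $k$ has $m_k$ points and is seen by $a_k$ blocks of $\mathcal A$. Its contribution $\theta_k$ to the double sum in (4) satisfies
$$\theta_k\ge\min\{m_k,a_k+2\}\ge3.$$
Since $m_k\ge\max\{4,a_k\}$, we have $\theta_k-3\ge a_k/4$ whenever $a_k\ge2$. Every block sees at least 24 such planes, so $\sum_k\theta_k\ge3K+6|\mathcal A|$. As $|\mathcal B|\le|\mathcal A|$, the expression in (4) is at least $D+6$. Deleting one point lowers it by at most one.

For sharpness, index the scans by $(\mathbb Z/4\mathbb Z)^{23}$. Introduce one plane for each axis-parallel line of this grid, with one point from each of its four scans. Then $K=23N/4$ and $M-D=6-N/4<0$, so the pattern is not rigid.

Given any split, choose scans $u,v$ on opposite sides and on a common line. That line is shared. For each of the other 22 coordinate vectors $b$, the path $u,\ u+b,\ v+b,\ v$ crosses the split. These paths use different lines, so at least 23 planes are shared. □

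## D PROOFS OF THE RESULTS IN SECTION 7

### D.1 Proof of Proposition 6

Arrange four scans in a cycle. Give each consecutive pair two planes of its own, each with four points from both scans. Add a ninth plane with one point $p_i$ from each scan $i$.

On the first eight planes, (R) forces all $c_i$ to agree. System (T) forces each $v_{i+1}-v_i$ to be parallel to the intersection line of the corresponding two planes. Four generic direction vectors satisfy one linear relation, with all coefficients nonzero. With the first scan fixed, the allowed translations are therefore $(0,s\tau_2,s\tau_3,s\tau_4)$ for $s\in\mathbb R$, where $W=[\tau_2\ \tau_3\ \tau_4]$ is invertible.

Let $P=[p_2-p_1\ \ p_3-p_1\ \ p_4-p_1]$. The four translated points are coplanar exactly when
$$\det(W^{-1}P+sI)=0. \tag{7}$$
As the ninth plane and its points vary, $W^{-1}P$ takes every real value of rank two. The root $s=0$ is thus generically simple, so the ninth plane removes the remaining infinitesimal motion. Hence the pattern is rigid.

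Any three of the four points of a pair span the same rows as all four. All points on the first eight planes are therefore redundant, and every split shares at least four planes in the core. By Theorem 2(b), the exact solutions of a generic instance correspond to the real roots of (7). The two nonzero roots are real and distinct on one nonempty open set, and non-real on another. Removing the closure of the non-generic instances from these sets completes the proof. □

### D.2 Proof of Theorem 3

The output NEVER is correct by Proposition 1 and Theorem 2(a). Assume from now on that the pattern is rigid and its core is quasi 3-connected.

The $Q$-witnesses are the real points of a smooth irreducible variety, since Definition 4 builds them from open subsets, a vector bundle and affine line bundles. Rows that are independent at one witness are therefore independent at a generic witness. Call $Q$ *feasible* if all rows of $J_Q$ are generically independent.

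A witness describes two solutions, and their roles can be exchanged. For $k\notin Q$, put $\pi_k'=\pi_k+t_i$, where $i$ is any scan that sees $k$. The exchange is
$$(\pi,\pi',t,p_e)\mapsto(\pi',\pi,-t,p_e+t_{i(e)}). \tag{8}$$
It preserves the normals outside $Q$, so it is an involution of the set of witnesses. Consider the residuals of the points on $Q$ at the second solution, as functions of $t\in U(Q)$ and $(\pi_k')_{k\in Q}$. Their Jacobian is $J_Q$ at the exchanged witness. It has generically independent rows exactly when $Q$ is feasible.

*If no nonempty set is feasible, generic instances have one solution.* Suppose that a generic instance has a second solution. Its rotations are the true ones by Theorem 2(b). Let $Q$ index the planes that are not parallel to the true ones. This set is nonempty by the last paragraph of Appendix C.4, and the two solutions form a $Q$-witness.

Apply Lemma 2 to the manifold of candidates given by $t\in U(Q)$ and non-parallel planes $(\pi_k')_{k\in Q}$. It shows that the Jacobian above has independent rows at this witness. Hence $Q$ is feasible.

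*A nonempty feasible set gives an open set of ambiguous instances.* At a generic $Q$-witness, the same Jacobian is surjective, and $U(Q)$ depends smoothly on the true planes. By the implicit function theorem, the second solution persists under all small changes of the true planes and of the points on them. The points on planes outside $Q$ may be chosen freely. This gives a nonempty open subset of $Z$.

*Step 4 never removes a plane of a feasible set.* Suppose that the current set $Q$ contains a feasible set $Q'$. Restrict the forms (5) to the subspace $\Sigma$ given by $v\in U(Q')$ and
$$\nu_k=0,\qquad\delta_k=n_k\cdot v_i\qquad(k\in Q\setminus Q'),$$
where $i$ is any scan that sees $k$. All rows belonging to $Q\setminus Q'$ vanish on $\Sigma$.

Since $U(Q')\subseteq U(Q)$, a generic $Q'$-witness extends to a $Q$-witness. There the rows belonging to $Q'$, restricted to $\Sigma$, form $J_{Q'}$ and are independent. They are therefore independent on $\Sigma$ at a generic $Q$-witness too. No dependence among the rows of $J_Q$ can then involve a row of $Q'$.

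By induction, the final set $Q$ contains every feasible set. It is itself feasible by the stopping rule. This proves that the outputs UNIQUE and AMBIGUOUS are correct.

*Running time.* Step 2 can check connectivity of the scans after deleting each set of at most two planes. Step 4 has at most $K+1$ rounds. Rescaling a normal does not change which sets of rows are independent, so we may use normals $(\alpha,\beta,1)$ and rational arithmetic.

By Cramer's rule, a basis of $U(Q)$, the points of a witness and the minors of all matrices involved are rational functions of polynomial degree in the parameters. The generic run makes polynomially many rank tests. By the Schwartz–Zippel lemma [Schwartz 1980], random integers with $O(\log((N+K+M)/\varepsilon))$ bits give all of these tests their generic outcome with probability at least $1-\varepsilon$. Exact linear algebra on these inputs takes polynomial time. □
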